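# FORWARD STEPS OF INVERSE STRONGLY MONOTONE MAPPINGS AS PRODUCTS OF GRADIENT STEPS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the inverse strongly monotone mappings $F$ of $\mathbb R^d$ whose forward steps $I-\theta F$ can be reproduced, up to $o(\theta)$ on bounded sets as $\theta\to0$, by products of gradient steps of convex functions on the same space. They are exactly the locally uniform limits of finite sums of convex-concave saddle mappings. For every $F$, the first-order error on a ball equals the distance from $F$ to these sums. For $C^2$ mappings in the class, small anchored steps with anchoring weight at least proportional to $\theta$ factor exactly on balls. In every dimension $d\ge2$ we construct a smooth, strongly monotone, Lipschitz mapping outside the class.

**Key Words and Phrases:** Inverse strongly monotone mappings, null point problem, gradient step, saddle function, factorization.

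**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space and let $F_i:H\to H$ be $\kappa_i$-inverse strongly monotone for $i=1,\dots,m$. The common null point problem asks for $x^*\in H$ with
$$F_1x^*=\dots=F_mx^*=0. \tag{1.1}$$
In 2022, Eslamian, Azarmi and Zamani Eskandani [6] solved (1.1) jointly with a split equality fixed point problem. Each half of their iteration ends with an anchored product of forward steps,
$$x_{n+1}=\beta_n\vartheta+(1-\beta_n)(I-\theta_n^{(m)}F_m)\circ\dots\circ(I-\theta_n^{(1)}F_1)t_n,\qquad 0<\theta_n^{(i)}<2\kappa_i. \tag{1.2}$$
Their Theorem 3.1 treats general $F_i$, and their Theorem 4.2 is the special case $F_i=\nabla f_i$ with $f_i$ convex. A product of gradient steps need not be a gradient, so it is not clear how special that case is. This suggests the following question.

*Which forward steps $I-\theta F$ can be reproduced by products of gradient steps on the same space, with step sizes in the range allowed in (1.2)?*

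For linear mappings without norm constraints, Ballantine [3] showed that every real matrix of positive determinant is a product of five positive definite matrices. Additive decompositions were studied by Asplund [1], and by Borwein and Wiersma [5], who exhibited monotone mappings that are not the sum of a gradient and a skew linear mapping.

The known nonlinear representations use additional variables. Krauss [9] represented maximal monotone operators by saddle functions on $H\times H$. For each nonexpansive $T$, Azagra, Le Gruyer and Mudarra [2] constructed a nonexpansive gradient on $H\times H$ sending $(x,0)$ to $(0,Tx)$. Exchanging the coordinates is also a gradient mapping, so two factors give $(Tx,0)$. In 2026, Goujon [7] approximated nonexpansive data by chains of proximal mappings in a product space, and Murari, Furuya and Schönlieb [11] proved universality of nonexpansive residual networks of unrestricted width. These results do not say what happens in the original space.

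The purpose of this paper is to answer the question in $H=\mathbb R^d$ itself, to first order in $\theta$. Let $\mathcal G$ be the set of finite products of gradient steps. Let $\mathcal S$ be the set of finite sums of inverse strongly monotone mappings of the form $(\nabla_E\phi,-\nabla_{E^\perp}\phi)$, where the subspace $E$ may change from term to term. These are the mappings associated by Rockafellar [12] with convex-concave functions. We prove that, in the uniform distance on any closed ball $K$,
$$\lim_{\theta\downarrow0}\frac{\operatorname{dist}_K(I-\theta F,\mathcal G)}{\theta}=\operatorname{dist}_K(F,\mathcal S). \tag{1.3}$$
The number of factors is unrestricted. Thus cyclic gradient descent can imitate gradient descent-ascent, and sums of descent-ascent fields account for everything it can imitate.

This effect comes from step sizes close to $2\kappa$. If their relative distance from $2\kappa$ is much larger than $\theta$, only gradients remain. We also obtain exact factorizations for $C^2$ mappings, and show that the right side of (1.3) can be positive whenever $d\ge2$. Two planar examples illustrate the results.

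## 2. Preliminaries and lemmas

We work in $\mathbb R^d$, and $B_R$ is the closed ball of radius $R$ about $0$. We write $\|F\|_K=\sup_{x\in K}\|Fx\|$, and $\operatorname{dist}_K$ for the corresponding distance. A bar over a class of mappings denotes its closure under locally uniform convergence. A finite set is *spanning* if its affine hull is $\mathbb R^d$. A *symmetry* is a symmetric orthogonal matrix. A mapping $V:\mathbb R^d\to\mathbb R^d$ is called

- *$\kappa$-inverse strongly monotone* ($\kappa$-ism), where $\kappa>0$, if $\langle Vx-Vy,x-y\rangle\ge\kappa\|Vx-Vy\|^2$ for all $x,y$;
- a *gradient* if $V=\nabla\Psi$ for some $C^1$ function $\Psi$, not necessarily convex;
- a *gradient step* if $V=I-\lambda\nabla f$, where $f$ is convex, $\nabla f$ is $1/\kappa$-Lipschitz and $0<\lambda<2\kappa$;
- a *saddle mapping* if $V$ is ism and $QV$ is a gradient for some symmetry $Q$.

In the last case $V=(\nabla_E\phi,-\nabla_{E^\perp}\phi)$ with $E=\ker(Q-I)$, and $\phi$ is convex along $E$ and concave along $E^\perp$.

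Recall from [4] that $V$ is $\kappa$-ism if and only if $I-2\kappa V$ is nonexpansive, and that a $1/\kappa$-Lipschitz gradient of a convex function is $\kappa$-ism.

The classes $\mathcal G$ and $\mathcal S$ were defined above. Let $\mathcal C\subset\mathcal S$ be the set of Lipschitz gradients of convex functions, that is, the saddle mappings with $Q=I$. For $\gamma\in[0,1]$, let $\mathcal G_\gamma$ be defined like $\mathcal G$, but with $0<\lambda\le(2-\gamma)\kappa$ in each factor. Then $\mathcal G_\gamma\subset\mathcal G\subset\mathcal G_0$ for $\gamma>0$.

**Lemma 2.1.** ([15, 10]; see also [2]) *Let $X\subset\mathbb R^d$, $\Psi:X\to\mathbb R$ and $G:X\to\mathbb R^d$. Then $\Psi$ has an extension to $\mathbb R^d$ whose gradient is nonexpansive and extends $G$ if and only if, for all $x,y\in X$,*
$$\Big|\Psi(y)-\Psi(x)-\tfrac12\langle Gx+Gy,y-x\rangle\Big|\le\tfrac14\big(\|x-y\|^2-\|Gx-Gy\|^2\big). \tag{2.1}$$

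**Lemma 2.2.** (i) *A $(1-\gamma)$-Lipschitz gradient is an admissible factor for $\mathcal G_\gamma$. In particular, $\mathcal G_0$ is the set of products of nonexpansive gradients.*

(ii) *Let $G_i$ be $L_i$-Lipschitz gradients, $\rho_i>0$ and $b\in\mathbb R^d$. Then $b+\rho_1\cdots\rho_N\,G_N\cdots G_1$ is a product of $N$ gradients with Lipschitz constants $\rho_iL_i$. Hence, if $r>0$ and $rL_1\cdots L_N<1$, then $b+rG_N\cdots G_1$ is a product of $N$ gradient steps.*

*Proof.* (i) If $\nabla\Psi$ is $(1-\gamma)$-Lipschitz, then $f=\frac12\|\cdot\|^2-\Psi$ is convex, $\nabla f$ is $(2-\gamma)$-Lipschitz, and $\nabla\Psi=I-\nabla f$.

(ii) Put $s_0=1$ and $s_i=\rho_1\cdots\rho_i$. Use the factors $x\mapsto s_iG_i(x/s_{i-1})$, and add $b$ to the last one. ∎

For a finite set $X$ and mappings $u,v:X\to\mathbb R^d$, define arrays indexed by $X\times X$ by
$$\Gamma(u)(x,y)=\tfrac12\|ux-uy\|^2,\qquad \sigma(v)(x,y)=\langle vx-vy,x-y\rangle .$$
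The norm $|\cdot|$ of an array is the sum of the absolute values of its entries.

**Definition 2.3.** A mapping $v:X\to\mathbb R^d$ is a *saddle datum* if there are a symmetry $Q$ and a function $\phi:X\to\mathbb R$ such that
$$\Big|\phi(y)-\phi(x)-\tfrac12\langle Q(vx+vy),y-x\rangle\Big|\le\tfrac12\sigma(v)(x,y)\qquad\forall x,y\in X. \tag{2.2}$$

This is the usual first-order inequality for convex-concave functions, written symmetrically. It implies $\sigma(v)\ge0$. Saddle data are preserved by adding constants and by multiplying by nonnegative numbers. The left side of (2.2) vanishes when $\phi$ is a quadratic polynomial and $Qv=\nabla\phi$.

**Lemma 2.4.** *Let $X$ be a finite spanning set.*

(i) *If $\sigma(v)=0$, then $v$ is a saddle datum.*

(ii) *If $v$ is a saddle datum and $\varepsilon>0$, then $v+\varepsilon I$ extends to a saddle mapping with the same symmetry.*

*Proof.* (i) We may assume that $0\in X$ and $v(0)=0$. Then $\langle vx,y\rangle=-\langle x,vy\rangle$ on $X$. Since $X$ contains a basis, $v$ is the restriction of a skew matrix $J$. In an orthonormal basis that puts $J$ in block normal form, take $Q=\operatorname{diag}(1,-1)$ on each $2\times2$ block and $Q=I$ on $\ker J$. Then $QJ$ is symmetric, and $\phi(x)=\frac12\langle QJx,x\rangle$ satisfies (2.2).

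(ii) Put $w=v+\varepsilon I$. Choose $\tau>0$ with $\tau\|wx-wy\|^2\le2\varepsilon\|x-y\|^2$ on $X$, and set
$$\Psi(x)=\tfrac{1-\tau\varepsilon}{2}\langle Qx,x\rangle-\tau\phi(x),\qquad Gx=Q(x-\tau wx).$$
The left side of (2.1) is at most $\frac\tau2\sigma(v)(x,y)$. The right side equals
$$\tfrac\tau2\sigma(v)(x,y)+\tfrac{\tau\varepsilon}2\|x-y\|^2-\tfrac{\tau^2}4\|wx-wy\|^2 .$$
By Lemma 2.1, $G$ extends to a nonexpansive gradient. Then $V=(I-QG)/\tau$ is ism, extends $w$, and $QV=(Q-G)/\tau$ is a gradient. ∎

**Lemma 2.5.** *For each finite spanning set $X$ there are $\eta,c_X>0$ with the following property. Let $u:X\to\mathbb R^d$ satisfy $|\Gamma(u)-\Gamma(I)|\le\eta$, let $G$ be a nonexpansive gradient, and put $t=|\Gamma(u)-\Gamma(Gu)|$. Then there are a symmetry $Q$ and a vector $b$ with*
$$\|Gu-Qu-b\|_X\le c_Xt .$$

*Proof.* Enumerate $X=\{x_0,x_1,\dots\}$ with $x_0,\dots,x_d$ affinely independent. Put $y_j=ux_j-ux_0$ and $z_j=Gux_j-Gux_0$. For small $\eta$, these vectors are bounded and $y_1,\dots,y_d$ is a basis with bounded dual basis. All bounds in this proof depend only on $X$.

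Polarization gives the first estimate below. Summing the expressions in (2.1) around the triangle $ux_0,ux_i,ux_j$ gives the second:
$$\langle z_i,z_j\rangle=\langle y_i,y_j\rangle+O(t),\qquad \langle z_i,y_j\rangle=\langle y_i,z_j\rangle+O(t).$$
Define a matrix $M$ by $My_j=z_j$ for $1\le j\le d$. The estimates imply
$$M^TM=I+O(t),\qquad M^T=M+O(t),\qquad z_i=M^Ty_i+O(t)\quad\text{for all } i.$$
Hence the square of the symmetric part of $M$ is $I+O(t)$, and its eigenvalues lie within $O(t)$ of $\{-1,1\}$. Rounding them gives a symmetry $Q=M^T+O(t)$. Take $b=Gux_0-Qux_0$. ∎

**Lemma 2.6.** *For each $R>0$ there are $\varepsilon_0,c_R>0$, depending only on $R$ and $d$, with the following property. If $\|W-I\|_{C^2(B_{2R})}\le\varepsilon\le\varepsilon_0$, then $W$ coincides on $B_R$ with a product of $2d$ gradients, each $(1+c_R\varepsilon)$-Lipschitz on $\mathbb R^d$.*

*Proof.* After a cutoff outside $B_R$, we may assume that $\|W-I\|_{C^2(\mathbb R^d)}=O(\varepsilon)$. We use the classical decomposition into mappings that change one coordinate [14, Theorem 10.7], with signs inserted. Put
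$$W^{(k)}x=(-W_1(x),\dots,-W_k(x),x_{k+1},\dots,x_d),\qquad 0\le k\le d.$$
For small $\varepsilon$ these are $C^2$ diffeomorphisms of $\mathbb R^d$ that map $B_R$ into $B_{2R}$. With $T_k=W^{(k)}\circ(W^{(k-1)})^{-1}$ we have $-W=T_d\cdots T_1$ and
$$T_ky=y-2(y_k-g_k(y))e_k,\qquad \|g_k\|_{C^2}=O(\varepsilon).$$

Fix a smooth compactly supported function $\chi$ equal to $1$ near $B_{2R}$. Define
$$\psi(y)=\chi(y)\int_0^{y_k}g_k(y_1,\dots,y_{k-1},r,y_{k+1},\dots,y_d)\,dr,\qquad u=I-\nabla\psi .$$
Then $u$ is a $C^1$ diffeomorphism with symmetric derivative $I+O(\varepsilon)$. The same holds for $u^{-1}$, so both are gradients.

On $B_{2R}$, the $k$th coordinate of $uy$ is $y_k-g_k(y)$. If $\Pi_k$ is the projection onto $\mathbb Re_k$, it follows that
$$T_k=(u^{-1}-2\Pi_k)\circ u\quad\text{on } B_{2R}.$$
The left factor is a gradient with derivative $I-2\Pi_k+O(\varepsilon)$. Thus $-W$ has a factorization of the required kind. Change the sign of the last factor. ∎

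## 3. Main results

The first theorem identifies the tangent cone of the semigroup $\mathcal G$ at the identity. This point of view comes from the theory of Lie semigroups [8].

**Theorem 3.1.** *Let $K\subset\mathbb R^d$ be a closed ball or a finite spanning set, let $F:K\to\mathbb R^d$ be continuous, and let $\gamma(\theta)\in[0,1]$ for $\theta>0$.*

(i) *If $\gamma(\theta)/\theta\to0$ as $\theta\downarrow0$, then*
$$\lim_{\theta\downarrow0}\theta^{-1}\operatorname{dist}_K(I-\theta F,\mathcal G_{\gamma(\theta)})=\operatorname{dist}_K(F,\mathcal S).$$
*The same holds with $\mathcal G$ in place of $\mathcal G_{\gamma(\theta)}$.*

(ii) *If $\gamma(\theta)/\theta\to\infty$, then*
$$\lim_{\theta\downarrow0}\theta^{-1}\operatorname{dist}_K(I-\theta F,\mathcal G_{\gamma(\theta)})=\operatorname{dist}_K(F,\mathcal C).$$

*Proof.* The assertion about $\mathcal G$ follows from the rest of (i), since $\mathcal G_{\theta^2}\subset\mathcal G\subset\mathcal G_0$.

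**Step 1. Upper bounds.** Let $V=V_1+\dots+V_m$, where $V_j$ is a saddle mapping with symmetry $Q_j$. For small $\theta$, the identity
$$I-\theta V_j=Q_j\circ(Q_j-\theta Q_jV_j) \tag{3.1}$$
expresses $I-\theta V_j$ as a product of two nonexpansive gradients. Put
$$P_\theta=(I-\theta V_m)\cdots(I-\theta V_1). \tag{3.2}$$
By Lemma 2.2, $(1-\gamma)^{2m}P_\theta\in\mathcal G_\gamma$. On $K$ this mapping equals $I-\theta V+O(\theta^2+\gamma)$. Hence the upper limit in (i) is at most $\|F-V\|_K$.

For (ii), note that $I-\theta V\in\mathcal G_1\subset\mathcal G_\gamma$ when $V\in\mathcal C$ and $\theta$ is small.

**Step 2.** *Let $X$ be a finite spanning set, $\theta_n\downarrow0$ and $U_n\in\mathcal G_0$. If $(I-U_n)/\theta_n\to v$ on $X$, then $v$ is a finite sum of saddle data.*

Fix $x_0\in X$ and let
$$\Sigma=\{\sigma(w):\ w\text{ is a saddle datum on }X,\ \|w\|_X\le c_X,\ |\sigma(w)|=1\}.$$
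This set is compact, because the symmetries form a compact set and (2.2) bounds $\phi$ once $\phi(x_0)=0$.

We first consider single factors. Let $G_n=\nabla\Psi_n$ be nonexpansive, and let $u_n:X\to\mathbb R^d$ satisfy $\Gamma(u_n)\to\Gamma(I)$. Put $\delta_n=\Gamma(u_n)-\Gamma(G_nu_n)$ and suppose that $0<t_n=|\delta_n|\to0$. We claim that
$$\text{every cluster point of }\delta_n/t_n\text{ lies in }\Sigma. \tag{3.3}$$

Along a subsequence there are isometries $R_n$ of $\mathbb R^d$ with $R_nu_n\to I$ on $X$. The mappings $R_nG_nR_n^{-1}$ are again nonexpansive gradients, so we may assume that $u_n\to I$. After adding a constant to $G_n$, Lemma 2.5 gives
$$G_nu_n=Q_n(u_n-t_nw_n),\qquad\|w_n\|_X\le c_X,$$
with symmetries $Q_n$. Therefore
$$\frac{\delta_n(x,y)}{t_n}=\langle w_nx-w_ny,u_nx-u_ny\rangle-\frac{t_n}2\|w_nx-w_ny\|^2. \tag{3.4}$$
Put $\phi_n(x)=t_n^{-1}\big(\frac12\langle Q_nu_nx,u_nx\rangle-\Psi_n(u_nx)\big)$, with $\Psi_n$ normalized so that $\phi_n(x_0)=0$. Inequality (2.1) becomes
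$$\Big|\phi_n(y)-\phi_n(x)-\tfrac12\langle Q_n(w_nx+w_ny),u_ny-u_nx\rangle\Big|\le\frac{\delta_n(x,y)}{2t_n}. \tag{3.5}$$
Thus $\{\phi_n\}$ is bounded, and along a further subsequence $(Q_n,w_n,\phi_n)\to(Q,w,\phi)$. By (3.4), $\delta_n/t_n\to\sigma(w)$. By (3.5), $w$ is a saddle datum. This proves (3.3).

Now write $U_n=G_{n,m_n}\cdots G_{n,1}$ with nonexpansive gradients $G_{n,i}$. Let $u_{n,i}$ be the restriction of $G_{n,i}\cdots G_{n,1}$ to $X$, with $u_{n,0}=I$. The arrays $\delta_{n,i}=\Gamma(u_{n,i-1})-\Gamma(u_{n,i})$ have nonnegative entries. Hence
$$\sum_i\delta_{n,i}=\theta_n\sigma(v)+o(\theta_n),\qquad \sum_i|\delta_{n,i}|=\theta_n|\sigma(v)|+o(\theta_n). \tag{3.6}$$
In particular, $\Gamma(u_{n,i})=\Gamma(I)+O(\theta_n)$ uniformly in $i$.

If $\sigma(v)=0$, Lemma 2.4(i) applies. Otherwise, applying (3.3) to the worst index $i$ for each $n$ gives
$$\max_{i:\ \delta_{n,i}\ne0}\operatorname{dist}\big(\delta_{n,i}/|\delta_{n,i}|,\Sigma\big)\to0 .$$
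By (3.6), $\sigma(v)/|\sigma(v)|$ is a limit of convex combinations of these normalized arrays. It therefore lies in the compact set $\operatorname{conv}\Sigma$. So $\sigma(v-\sum_jw_j)=0$ for finitely many saddle data $w_j$, and Lemma 2.4(i) completes the step.

**Step 3.** *If in Step 2 we have $U_n\in\mathcal G_{\gamma_n}$ with $\gamma_n/\theta_n\to\infty$, then $v$ is a saddle datum with $Q=I$.*

Write $G_{n,i}=I-\nabla f_{n,i}$, absorbing the step size into the convex function $f_{n,i}$. Put $g_{n,i}=u_{n,i-1}-u_{n,i}$. Since $\nabla f_{n,i}$ is $(2-\gamma_n)^{-1}$-ism,
$$\|g_{n,i}x-g_{n,i}y\|^2\le4\gamma_n^{-1}\delta_{n,i}(x,y)=O(\theta_n/\gamma_n)\to0$$
uniformly in $i$. Hence the symmetries supplied by Lemma 2.5 tend to $I$ uniformly in $i$. A symmetry other than $I$ has distance $2$ from $I$, so for large $n$ they all equal $I$. Lemma 2.5 and (3.6) now give
$$\|g_{n,i}x-g_{n,i}y\|\le2c_X|\delta_{n,i}|,\qquad u_{n,i}y-u_{n,i}x=y-x+O(\theta_n).$$

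Put $\phi_{n,i}(x)=f_{n,i}(u_{n,i-1}x)-\langle g_{n,i}x_0,u_{n,i-1}x\rangle$. By convexity,
$$\phi_{n,i}(y)-\phi_{n,i}(x)\ge\langle g_{n,i}x-g_{n,i}x_0,y-x\rangle-O(\theta_n|\delta_{n,i}|).$$
Sum over $i$ and divide by $\theta_n$. The total error is $O(\theta_n)$, and exchanging $x$ and $y$ shows that the left sides are bounded. Passing to a subsequence and adding a linear function, we obtain $\phi$ with
$$\langle vx,y-x\rangle\le\phi(y)-\phi(x)\le\langle vy,y-x\rangle .$$
This is (2.2) with $Q=I$.

**Step 4. Lower bounds.** Let $\mathcal K=\mathcal S$ in case (i) and $\mathcal K=\mathcal C$ in case (ii). Let $\rho$ be the lower limit of $\theta^{-1}\operatorname{dist}_K(I-\theta F,\mathcal G_{\gamma(\theta)})$, which is finite by Step 1.

*Case A. The set $K$ is finite.* Choose $\theta_n$ and $U_n$ realizing $\rho$. A subsequence of $(I-U_n)/\theta_n$ converges on $K$ to some $v$ with $\|v-F\|_K=\rho$. Step 2 or Step 3, together with Lemma 2.4(ii), gives $\operatorname{dist}_K(v,\mathcal K)=0$. Hence $\operatorname{dist}_K(F,\mathcal K)\le\rho$.

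*Case B. The set $K$ is a ball.* By translation, assume that $K=B_R$. Let $\omega$ be the modulus of continuity of $F$, let $0<\varepsilon<\min\{1,R\}$, and let $X\subset K$ be a finite spanning $\varepsilon^2$-net. Case A gives $V\in\mathcal K$ with $\|V-F\|_X\le\rho+\varepsilon$.

Let $x\in B_{R-\varepsilon}$ and write $Vx-Fx=\|Vx-Fx\|\,e$ with $\|e\|=1$. Choose $y\in X$ within $\varepsilon^2$ of $x+\varepsilon e$. Since $V$ is monotone,
$$(\varepsilon-\varepsilon^2)\|Vx-Fx\|\le\langle Vx-Fx,y-x\rangle\le\langle Vy-Fx,y-x\rangle\le(\varepsilon+\varepsilon^2)(\rho+\varepsilon+\omega(2\varepsilon)).$$
The mapping $x\mapsto V((1-\varepsilon/R)x)$ belongs to $\mathcal K$. Therefore
$$\operatorname{dist}_K(F,\mathcal K)\le\frac{1+\varepsilon}{1-\varepsilon}\big(\rho+\varepsilon+\omega(2\varepsilon)\big)+\omega(\varepsilon).$$
Let $\varepsilon\to0$. ∎

For smooth mappings, an anchor as in (1.2) turns the approximation into an identity.

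**Theorem 3.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be of class $C^2$. The following are equivalent.*

(a) $F\in\overline{\mathcal S}$.

(b) *For all $R,\mu>0$ there are $N\in\mathbb N$ and $\theta_0>0$ such that, whenever $0<\theta<\theta_0$, $\mu\theta\le\beta<1$ and $\vartheta\in\mathbb R^d$, the mapping*
$$\beta\vartheta+(1-\beta)(I-\theta F)$$
*coincides on $B_R$ with a product of $N$ gradient steps.*

*Proof.* Assume (b), and take $\vartheta=0$ and $\beta=\mu\theta$. Theorem 3.1 gives $\operatorname{dist}_{B_R}(F,\mathcal S)\le\mu R$. Since $\mu$ and $R$ are arbitrary, (a) follows.

Assume (a), and put $\varepsilon=\mu/(4dc_R)$. Convolution with a smooth, even, compactly supported probability density preserves nonexpansive mappings, gradients and the identity. It therefore preserves saddle mappings.

Choose the density so that the convolution of $F$ is close to $F$ in $C^2(B_{2R})$. Then convolve a sufficiently good uniform approximation of $F$ from $\mathcal S$ with the same density. This gives $C^\infty$ saddle mappings $V_1,\dots,V_m$ whose sum $V$ satisfies
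$$\|V-F\|_{C^2(B_{2R})}\le\varepsilon .$$

For small $|\theta|$, the mapping $P_\theta$ of (3.2) is a diffeomorphism of $\mathbb R^d$. Its inverse has the form $I+\theta V+\theta^2E_\theta$, with $E_\theta(x)$ smooth in $(\theta,x)$. Hence
$$W_\theta:=P_\theta^{-1}\circ(I-\theta F)=I+\theta(V-F)+O(\theta^2)\quad\text{in } C^2(B_{2R}).$$
So $\|W_\theta-I\|_{C^2(B_{2R})}\le2\varepsilon\theta$ for small $\theta>0$.

By Lemma 2.6 and (3.1), $I-\theta F=P_\theta W_\theta$ coincides on $B_R$ with a product of $N=2m+2d$ gradients. The product of their Lipschitz constants is at most
$$(1+2c_R\varepsilon\theta)^{2d}\le e^{\mu\theta}.$$
Since $(1-\beta)e^{\mu\theta}<1$, Lemma 2.2(ii) gives (b). ∎

We now show that the condition $F\in\overline{\mathcal S}$ can fail. We view a monotone mapping on a finite set as an expansive infinitesimal motion and use the pairs whose distance it preserves. This idea is taken from Rote, Santos and Streinu [13].

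**Theorem 3.3.** *For every $d\ge2$ there are a $C^\infty$, strongly monotone, ism mapping $F:\mathbb R^d\to\mathbb R^d$, a finite set $X$ and $c>0$ such that, for all sufficiently small $\theta>0$,*
$$\|(I-\theta F)-U\|_X\ge c\,\theta\qquad\forall U\in\mathcal G_0 .$$

*Proof.* Let $E=\mathbb R^{d-1}\times\{0\}$, and write points as $p=s+he_d$ with $s\in E$. Let $a_1,\dots,a_d$ be the vertices of a regular simplex inscribed in the unit sphere of $E$. Define
$$va_i=a_i,\qquad v(s+he_d)=-s+\frac{\|s\|^2-1}{h}\,e_d\quad(h>0). \tag{3.7}$$
Then $\sigma(v)(p,a_i)=0$ whenever $h>0$. Also, $\sigma(v)>0$ on pairs of distinct points $a_i$, and on pairs of distinct points of the positive $e_d$-axis.

Choose a set $Y$ containing one point near each $je_d$, $1\le j\le\binom{d+2}2$, such that $\sigma(v)\ge0$ on $Y\times Y$ and no nonzero polynomial of degree at most two vanishes on $Y$. This is possible because each new point can be chosen to lower the dimension of the space of vanishing polynomials. On the spanning set $X=\{a_1,\dots,a_d\}\cup Y$ we have $\sigma(v)\ge0$.

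We claim that $v$ is not a finite sum of saddle data on $X$. Any summand $w$ would satisfy
$$\sigma(w)(p,a_i)=0\qquad(p\in Y,\ 1\le i\le d). \tag{3.8}$$
Since $\sigma(v)(a_1,a_2)>0$, it suffices to show that every saddle datum satisfying (3.8) has $\sigma(w)(a_1,a_2)=0$.

Interpolate $w$ affinely on $a_1,\dots,a_d$ and subtract a constant. We can then write $wa_i=(M+J)a_i$, where $J$ is skew and $M$ is symmetric with $Me_d=0$. Choose $\ell\in E$ and $k\in\mathbb R$ with $\langle Ma_i,a_i\rangle=\langle\ell,a_i\rangle+k$ for all $i$. With $w_0=w-J$, equation (3.8) reads
$$\langle w_0p,p\rangle+k=\langle w_0p+Mp-\ell,a_i\rangle\qquad(1\le i\le d).$$
The $a_i$ sum to zero and span $E$. Hence the left side vanishes and $w_0p+Mp-\ell\perp E$. It follows that, for $p=s+he_d\in Y$,
$$wp=\ell+(J-M)p+\frac{q(s)}h\,e_d,\qquad q(s)=\langle Ms,s\rangle-\langle\ell,s\rangle-k. \tag{3.9}$$

Let $Q$ and $\phi$ be as in (2.2) for $w$. By (3.8),
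$$2\phi(p)-2\phi(a_i)=\langle Q(wp+wa_i),p-a_i\rangle .$$
Subtract these identities for two indices. Since the differences $a_i-a_j$ span $E$, for every $z\in E$ the function
$$p\mapsto\langle Qwp,z\rangle-\langle Q(M+J)z,p\rangle$$
has a constant value $c_z$ on $Y$. By (3.9), the polynomial
$$q(s)\langle Qe_d,z\rangle+h\big(\langle Q(J-M)p,z\rangle-\langle Q(M+J)z,p\rangle-c_z\big)$$
vanishes on $Y$. It has degree at most two, so it vanishes identically.

Setting $h=0$ gives $q(s)\langle Qe_d,z\rangle\equiv0$. Hence the affine function in parentheses is identically zero. Evaluating it at $p=0$ and at $p=z$ gives $\langle QMz,z\rangle=0$ for all $z\in E$.

If $M\ne0$, then $q\not\equiv0$. So $Qe_d\perp E$, and $E$ is invariant under $Q$. Thus $QM=-MQ$, which gives $\operatorname{tr}M=\operatorname{tr}(QMQ)=-\operatorname{tr}M$. In all cases, therefore, $\operatorname{tr}M=0$.

Because the simplex is regular,
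$$\sum_{i,j}\sigma(w)(a_i,a_j)=\sum_{i,j}\langle M(a_i-a_j),a_i-a_j\rangle$$
is a multiple of $\operatorname{tr}M$. Its terms are nonnegative, so they all vanish. This proves the claim.

If $\operatorname{dist}_X(v,\mathcal S)$ were zero, Steps 1 and 2 of the proof of Theorem 3.1 would make $v$ a finite sum of saddle data. Hence $\operatorname{dist}_X(v,\mathcal S)>0$.

For $\mu>0$ and small $\tau>0$, the mapping $I-\tau(v+\mu I)$ is a strict contraction on $X$. Extend it to $\mathbb R^d$ with the same Lipschitz constant by Kirszbraun's theorem [2], and mollify to obtain a smooth strict contraction $T$. Then $F=(I-T)/\tau$ is smooth, strongly monotone and ism. If $\mu$ and the mollification radius are small enough, $\operatorname{dist}_X(F,\mathcal S)>0$. Apply Theorem 3.1(i) with $\gamma=0$. ∎

## 4. Corollaries

The first corollary removes the anchor from Theorem 3.2. It also provides the common minimizer required in [6, Theorem 4.2].

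**Corollary 4.1.** *Let $F$ be of class $C^2$, with $F-\mu I\in\overline{\mathcal S}$ for some $\mu>0$. Let $x^*\in B_R$ and $Fx^*=0$. Then there is $N$ such that, for all small $\theta>0$, the mapping $I-\theta F$ coincides on $B_R$ with a product of $N$ gradient steps of convex functions that are all minimized at $x^*$.*

*Proof.* Put $\theta'=\theta/(1-\mu\theta)$. Then
$$I-\theta F=(1-\mu\theta)\big(I-\theta'(F-\mu I)\big),$$
and $\mu\theta\ge\mu\theta'/2$ for small $\theta$. Theorem 3.2 gives a factorization $G_N\cdots G_1$ on $B_R$.

Let $z_0=x^*$ and $z_i=G_iz_{i-1}$, so that $z_N=x^*$. The gradient steps $x\mapsto G_i(x-x^*+z_{i-1})-z_i+x^*$ have the same product, and each fixes $x^*$. ∎

**Corollary 4.2.** *Let $F$ be ism on $\mathbb R^d$ and let $\Phi_t$ be the flow of $\dot x=-Fx$. Then $\Phi_t\in\overline{\mathcal G}$ for all $t>0$ if and only if $F\in\overline{\mathcal S}$.*

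*Proof.* On each ball, $\Phi_\theta=I-\theta F+O(\theta^2)$. Necessity therefore follows from Theorem 3.1.

Conversely, let $K$ be a ball containing all trajectories from $B_R$ up to time $t$. Theorem 3.1 gives $U_n\in\mathcal G$ with $\|U_n-\Phi_{t/n}\|_K=o(1/n)$. Since $U_n$ is nonexpansive,
$$\|U_n^n-\Phi_t\|_{B_R}\le n\|U_n-\Phi_{t/n}\|_K\to0 .\qquad∎$$

**Corollary 4.3.** *For $d\ge2$, the semigroup generated by all gradient steps, proximal mappings, reflected proximal mappings and isometries of $\mathbb R^d$ is not pointwise dense in the nonexpansive mappings. Its closure omits a smooth, firmly nonexpansive strict contraction.*

*Proof.* Translations, proximal mappings and their reflections are nonexpansive gradients. Every orthogonal matrix is a product of two symmetries, as its block normal form shows. Hence the semigroup lies in $\mathcal G_0$. Take $I-\theta F$ from Theorem 3.3 with $\theta$ small. ∎

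The obstruction in Theorem 3.3 cannot be detected near any single point.

**Corollary 4.4.** *Let $F$ be strongly monotone, $\kappa$-ism and of class $C^2$ on $\mathbb R^d$, and let $0<\theta<\kappa$. Then every point has a neighborhood on which $I-\theta F$ coincides with a product of $2d+3$ gradient steps.*

*Proof.* Put $T=I-\theta F$ and translate the point to $0$. The matrix $L=DT(0)$ is invertible and $\|L\|<1$. The mappings
$$W_rx=r^{-1}L^{-1}(T(rx)-T(0))$$
satisfy $\|W_r-I\|_{C^2(B_2)}=O(r)$. By Lemma 2.6 and rescaling, $L^{-1}(T-T(0))$ coincides on $B_r$ with a product of $2d$ gradients with Lipschitz constants $1+O(r)$.

By polar decomposition, $L$ is the product of two symmetries and a symmetric matrix of norm $\|L\|$. For small $r$, Lemma 2.2(ii) applies. ∎

Theorems 3.1 and 3.2 concern small $\theta$. They do not characterize the members of $\mathcal G$ that are far from the identity.

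## 5. Numerical examples

We illustrate both alternatives in $\mathbb R^2$. All values are exact.

**Example 5.1.** Let
$$F(s,t)=\big(2s+\sin(s+t),\ 2t-\sin(s+t)\big).$$
This is a strongly monotone saddle mapping, with $Q=\operatorname{diag}(1,-1)$ and $\phi=s^2-t^2-\cos(s+t)$. Its curl, $-2\cos(s+t)$, is not constant, so $F$ is not the sum of a gradient and a skew linear mapping. Put
$$f_1=\tfrac29s^2+\tfrac79t^2-\tfrac5{18}\cos(s+t),\qquad f_2=\tfrac1{20}s^2+\tfrac{19}{20}t^2 .$$
Then $I-\nabla f_1=\frac{10}9Q(I-\frac14F)$ and $I-\nabla f_2=\frac9{10}Q$. Hence, on the whole plane,
$$I-\tfrac14F=(I-\nabla f_2)\circ(I-\nabla f_1).$$
The Lipschitz constant of $I-\frac14F$ is $(1+\sqrt5)/4<0.81$. So the Hessians of $f_1$ and $f_2$ have eigenvalues in $[0.1,1.9]$, and both factors are gradient steps. Both functions are minimized at the null point $(0,0)$ of $F$.

**Example 5.2.** In the plane, five points suffice for the construction (3.7).

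Table 1. The data of Example 5.2

| Point | $x$ | $vx$ | $x-vx$ |
|---|---|---|---|
| $a_1$ | $(1,0)$ | $(1,0)$ | $(0,0)$ |
| $a_2$ | $(-1,0)$ | $(-1,0)$ | $(0,0)$ |
| $p_1$ | $(0,1)$ | $(0,-1)$ | $(0,2)$ |
| $p_2$ | $(0,2)$ | $(0,-1/2)$ | $(0,5/2)$ |
| $p_3$ | $(1,5)$ | $(-1,0)$ | $(2,5)$ |

On the pairs $a_1a_2$, $p_1p_2$, $p_1p_3$ and $p_2p_3$, the array $\sigma(v)$ takes the values $4$, $\frac12$, $3$ and $\frac12$. It vanishes on the six pairs $a_ip_j$.

Suppose that $v$ is a sum of saddle data. The six equalities force each summand to have the form $\alpha v+\omega J+b$, where $J(s,h)=(-h,s)$. As in the proof of Theorem 3.3, the expression
$$\alpha\langle Qe_1,vp-p\rangle+\omega\big(\langle QJp,e_1\rangle-\langle QJe_1,p\rangle\big)$$
must take the same value at $p_1,p_2,p_3$.

If $Q=\pm I$, the expression equals $\mp2(\alpha s+\omega h)$. The points $p_j$ are not collinear, so $\alpha=0$. For any other symmetry, $QJ$ is symmetric and the second term vanishes. The points $p_j-vp_j$ are not collinear, so again $\alpha=0$.

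Thus every summand has $\sigma=0$, which contradicts $\sigma(v)\ne0$. The last two paragraphs of the proof of Theorem 3.3 now apply, so that theorem holds for $d=2$ with this five-point set $X$.
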